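# LEARNING POSITIVE RELU SUMS BY SPLITTING THE INPUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof that positive sums of $k$ bias-free ReLUs on $\mathbb{R}^d$ are learnable under Gaussian inputs in fully polynomial time. With probability at least $1-\delta$, the learner finds a polynomial of degree $O(\epsilon^{-4/3})$ whose relative $L_2$ error is at most $\epsilon$. Every resource it uses is $\mathrm{poly}(d,k,1/\epsilon,\log(1/\delta))$. The main step splits each input into $m^2$ independent Gaussian pieces and sums their ordered $m$-fold tensor products. This estimates the order-$m$ moment against any tensor train with variance polynomial in $m$. Nested principal component analysis can then run to an order at which the hidden directions are read off from empirical frequencies, and one ridge regression finishes the task. The tensor rounding or multiscale refinement of earlier proofs is not needed.

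## 1 INTRODUCTION

Let $F(x)=\sum_{i=1}^k w_i\,\mathrm{ReLU}(v_i^\top x)$, with $\mathrm{ReLU}(t):=\max\{t,0\}$, weights $w_i\ge0$, and vectors $v_i\in\mathbb{R}^d$. A learner receives independent examples $(X,F(X))$ with $X\sim\mathcal N(0,I_d)$ and must approximate $F$ in Gaussian $L_2$. We assume no separation between the $v_i$ and no lower bound on the $w_i$. We reprove the main theorem of Anonymous (2026), including its degree bound and output format.

**Theorem 1.1** (Fully polynomial learning, informal version of Theorem 5.2)**.** *For $0<\epsilon,\delta\le1/2$, one can compute from examples a polynomial $H$ of degree $O(\epsilon^{-4/3})$ such that $\|H-F\|_{L_2}\le\epsilon\|F\|_{L_2}$ with probability at least $1-\delta$. Finding, storing, and evaluating $H$ cost $\mathrm{poly}(d,k,1/\epsilon,\log(1/\delta))$ in the real-arithmetic model.*

The learners of Diakonikolas et al. (2020) and Diakonikolas & Kane (2020) are superpolynomial in $k$. Building on Li & Liu (2022), Diakonikolas & Kane (2025) track a $k$-dimensional space near the tensors $v_i^{\otimes j}$, adding one factor at a time. Their moment estimator has variance exponential in the order. The subsequent fully polynomial proofs work around this cost in two ways, compared in Table 1. Anonymous (2026) changes the tensor format and must round after each product. Zheng (2026), Diakonikolas et al. (2026), and Liu & Yan (2026) stop at logarithmic order, find the directions to constant accuracy, and refine them over many scales. These three papers also obtain results not pursued here, on narrow output networks, label noise, or a few negative weights.

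Table 1: Proofs based on implicit moments. Order refers to the tensor powers whose span is tracked.

| Work | Fully polynomial | Order | Route to accuracy $\epsilon$ |
|---|---|---|---|
| Diakonikolas & Kane (2025) | No | $\mathrm{poly}(1/\epsilon)$ | Implicit Hermite expansion |
| Anonymous (2026) | Yes | $O(\epsilon^{-4/3})$ | Balanced merges, factor alignment, sketched tensor rounding |
| Zheng (2026); Diakonikolas et al. (2026); Liu & Yan (2026) | Yes | Logarithmic | Coarse list, rounds of localization and pruning, then a fit |
| This paper | Yes | $O(d^2/\epsilon^2)$ | One list, then a fit |

We remove the exponential cost itself. Write $X=(Y_1+\dots+Y_n)/\sqrt n$ with independent standard Gaussian pieces, and multiply the label by
$$\sum_{t_1<\dots<t_m}Y_{t_1}\otimes\dots\otimes Y_{t_m}.$$
Each term correlates with the label in the same way, while different terms are orthogonal. After normalization, the variance is at most a polynomial times $n^m/(n(n-1)\cdots(n-m+1))$. This ratio is exponential for $n=m$, but at most $2$ for $n=m^2$. Because the indices increase, a one-line recursion contracts the sum with a tensor train.

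High order also makes the directions easy to find. Expanded in a suitable frame, $v^{\otimes s}$ has squared coefficients that form the law of $s$ independent symbols, and the symbol frequencies estimate $vv^\top$. A string sampled from the learned space has those frequencies with probability $\Omega(1/k)$, for each hidden direction $v$ of appreciable weight.

Our contribution is this estimator and the one-step recovery it permits. The other ingredients are borrowed, and we prove the forms we use. The ordered sum is a discrete version of the iterated integrals of Itô (1951), and its recursion is familiar from signature methods (Király & Oberhauser, 2019). For Gaussian mixtures, Do & Dao (2026) multiply $m$ independent parts at order $m$, with exponential variance. Lemma 4.1 is the nested projection argument in the form given by Zheng (2026). Zheng also decodes by sequential sampling from a train, a technique found in Ferris & Vidal (2012), and Liu & Yan (2026) sample from the normalized projector as we do. Averaging outcomes and projecting is standard in state tomography (Guţă et al., 2020). Regression on a list of directions appears in Diakonikolas & Kane (2020).

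## 2 OBSERVABLE MOMENTS AND ORDERED TENSORS

Write $\|f\|_{L_2}^2:=\mathbb E[f(X)^2]$, and let $G\sim\mathcal N(0,1)$. Tensors are identified with vectors, and $\|\cdot\|$ denotes the Euclidean or Frobenius norm. By homogeneity we take every $v_i$ to be a unit vector, giving weight zero to a vanishing unit. Put $W:=\sum_iw_i$ and $M_m:=\sum_iw_iv_i^{\otimes m}$. Then
$$0\le F(x)\le W\|x\|,\qquad \|F\|_{L_2}\ge\mathbb E[F(X)]=W/\sqrt{2\pi}.\tag{1}$$
The orthonormal Hermite polynomials are defined by $e^{ty-t^2/2}=\sum_m h_m(y)t^m/\sqrt{m!}$. They satisfy $yh_m=\sqrt{m+1}\,h_{m+1}+\sqrt m\,h_{m-1}$. For a multi-index $\alpha$, let $h_\alpha(x):=\prod_ah_{\alpha_a}(x_a)$.

**Lemma 2.1** (Standard Hermite formulas)**.** *Let $c_m:=\mathbb E[\mathrm{ReLU}(G)h_m(G)]$ and $g(t):=\mathbb E[\mathrm{ReLU}(G+t)]$. Then $g^{(m)}(0)=\sqrt{m!}\,c_m$. We have $c_0=1/\sqrt{2\pi}$, $c_1=1/2$, and $c_m=0$ for odd $m\ge3$. For $m=2j+2$,*
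$$c_m=\frac{(-1)^j(2j)!}{2^jj!\sqrt{2\pi\,m!}},\qquad c_m^2=\frac{4^{-j}\binom{2j}{j}}{2\pi m(m-1)}=\Theta(m^{-5/2}).$$
*For every unit vector $u$ and every $m\ge0$,*
$$h_m(u^\top x)=\sum_{|\alpha|=m}\sqrt{m!/\alpha!}\;u^\alpha h_\alpha(x).\tag{2}$$

*Proof.* Differentiating $g(t)=\mathbb E[\mathrm{ReLU}(G)e^{tG-t^2/2}]$ gives the first claim. Also $g'(t)=\Pr[G>-t]$, so $g''(t)=e^{-t^2/2}/\sqrt{2\pi}$. Its Taylor series gives the coefficients, and Stirling's formula gives their order. For (2), extract the coefficient of $t^m$ from $e^{tu^\top x-t^2/2}=\prod_ae^{tu_ax_a-t^2u_a^2/2}$. □

An array is a *tensor train* (TT) of rank at most $r$ if its entries are matrix products $A_{a_1\dots a_m}=C_1[a_1]\cdots C_m[a_m]$ with all matrix dimensions at most $r$ (Oseledets, 2011). For $A\in(\mathbb R^d)^{\otimes m}$, we extend the cores linearly by $C_j(y):=\sum_ay_aC_j[a]$, so that
$$\langle A,y_1\otimes\dots\otimes y_m\rangle=C_1(y_1)\cdots C_m(y_m).$$
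Concatenating the cores of $A$ and $A'$ gives a TT for $A\otimes A'$ without increasing the rank.

Fix an even $m\ge2$ and let $n:=m^2$. Given an example $(X,F(X))$, draw independent $Z_1,\dots,Z_n\sim\mathcal N(0,I_d)$, let $\bar Z$ be their average, and set
$$Y_t:=\frac X{\sqrt n}+Z_t-\bar Z,\qquad S_m:=\sum_{1\le t_1<\dots<t_m\le n}Y_{t_1}\otimes\dots\otimes Y_{t_m}.$$
For any $A\in(\mathbb R^d)^{\otimes m}$, symmetric or not, define the test
$$\psi_A:=\frac{F(X)\langle A,S_m\rangle}{\kappa_m},\qquad \kappa_m:=\binom nm n^{-m/2}\sqrt{m!}\,c_m.$$

**Lemma 2.2** (Split moment tests)**.** *With $V_m:=4dm^2/c_m^2=O(dm^{9/2})$,*
$$\mathbb E[\psi_A]=\langle A,M_m\rangle,\qquad \mathbb E[\psi_A^2]\le V_mW^2\|A\|^2.$$
*If $A$ is given as a TT of rank at most $r$, then $\psi_A$ is computable in $O(dm^3r^2)$ operations.*

*Proof.* The covariance of $Y_t$ and $Y_{t'}$ is $(1/n+\mathbf 1_{\{t=t'\}}-1/n)I_d$. Thus $Y:=(Y_1,\dots,Y_n)$ is standard Gaussian in $\mathbb R^{nd}$, and $X=n^{-1/2}\sum_tY_t$.

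For the mean, fix a unit vector $v$, indices $t_1<\dots<t_m$, and coordinates $a_1,\dots,a_m$. Shifting the $m$ distinct variables $Y_{t_j,a_j}$ by amounts $\theta_j$ gives
$$\mathbb E\Big[\mathrm{ReLU}(v^\top X)\prod_je^{\theta_jY_{t_j,a_j}-\theta_j^2/2}\Big]=g\Big(n^{-1/2}\sum_j\theta_jv_{a_j}\Big).$$
Differentiate once in each $\theta_j$ at zero, as Gaussian tails permit. The result is
$$\mathbb E\big[\mathrm{ReLU}(v^\top X)\,Y_{t_1}\otimes\dots\otimes Y_{t_m}\big]=n^{-m/2}g^{(m)}(0)\,v^{\otimes m}.$$
Summing over the index sets and the hidden units yields $\mathbb E[F(X)S_m]=\kappa_mM_m$.

For the second moment, let $P(Y):=\langle A,S_m\rangle$. Its monomials $\prod_jY_{t_j,a_j}$ are distinct and square-free, hence orthonormal, so $\mathbb E[P^2]=\binom nm\|A\|^2$. The polynomial $P$ is homogeneous of degree $m$, and $\|Y\|$ is independent of $Y/\|Y\|$. The chi-squared moment formula therefore gives
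$$\mathbb E\big[\|Y\|^2P^2\big]=\frac{\mathbb E\|Y\|^{2m+2}}{\mathbb E\|Y\|^{2m}}\,\mathbb E[P^2]=(nd+2m)\binom nm\|A\|^2.$$
Since $0\le F(X)\le W\|X\|\le W\|Y\|$, we obtain
$$\mathbb E[\psi_A^2]\le\frac{(nd+2m)W^2\|A\|^2}{c_m^2\prod_{j=0}^{m-1}(1-j/n)}.$$
The product is at least $1-m(m-1)/(2n)\ge1/2$, and $nd+2m\le2dm^2$. This proves the bound.

To compute $P$, let $P_{j,t}$ be the sum of $C_1(Y_{t_1})\cdots C_j(Y_{t_j})$ over $t_1<\dots<t_j\le t$. Then $P_{0,t}=1$, $P_{j,0}=0$ for $j\ge1$, and
$$P_{j,t}=P_{j,t-1}+P_{j-1,t-1}C_j(Y_t).$$
We reach $P=P_{m,n}$ in $mn$ updates, each of cost $O(dr^2)$. □

## 3 THE LEARNER

As in Anonymous (2026), the algorithm uses exact real arithmetic, square roots, symmetric eigendecompositions, and Gaussian draws. These suffice to sample from a finite distribution, because $(G_1^2+G_2^2)/(G_1^2+\dots+G_4^2)$ is uniform on $[0,1]$ for independent standard Gaussians $G_i$.

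Expectations are estimated by medians of means. Suppose $\ell$ tests each have second moment at most $VW^2$. The routine $\mathrm{MoM}(V,\tau,p)$ draws $\nu$ fresh blocks of $\lceil16V/\tau^2\rceil$ examples, where $\nu$ is the least odd integer at least $\log_2(\ell/p)$. For each test it reports the median block average. By Chebyshev's inequality, a block errs by more than $\tau W$ with probability at most $1/16$. The median does so with probability at most $2^\nu16^{-\nu/2}\le p/\ell$. Hence all errors are at most $\tau W$ except with probability $p$, conditionally on earlier steps. The routine does not need to know $W$.

Set
$$\eta:=\frac\epsilon9,\qquad s:=\Big\lceil\frac{10d^2}{\eta^2}\Big\rceil,\qquad \xi:=\frac{\eta}{32sdk^3},\qquad N:=\Big\lceil4k\ln\frac{3k}\delta\Big\rceil.$$
Let $T$ be the least integer with $\sum_{m\le T}c_m^2\ge1/2-\eta^2$, and put $q:=\sum_{m\le T}c_mh_m$. Since $\mathbb E[\mathrm{ReLU}(G)^2]=1/2$, Parseval's identity and Lemma 2.1 give
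$$\mathbb E\big[(q(G)-\mathrm{ReLU}(G))^2\big]\le\eta^2,\qquad T=O(\epsilon^{-4/3}).\tag{3}$$
The order $s$ is used only to locate directions. The hypothesis has degree at most $T$.

**Algorithm 1** Relative-error learner

**Require:** Labeled Gaussian examples; $d,k,\epsilon,\delta$.
**Ensure:** A polynomial $H$ of degree at most $T$.

1. Compute cores $C_1,\dots,C_s$ by Algorithm 2.
2. Run Algorithm 3 independently $N$ times. Let $u_1,\dots,u_{2N}$ be the outputs and their negatives, and put $\phi_j(x):=q(u_j^\top x)$.
3. Estimate $b_j:=\mathbb E[F(X)\phi_j(X)]$ for all $j$ by $\mathrm{MoM}(d+4T+3,\ \eta^2/\sqrt{2N},\ \delta/3)$, obtaining $\widehat b$.
4. Set $\Gamma_{jl}\leftarrow\sum_{m\le T}c_m^2(u_j^\top u_l)^m$ and $\widehat\beta\leftarrow(\Gamma+\eta^2I)^{-1}\widehat b$.
5. **return** $H\leftarrow\sum_j\widehat\beta_j\phi_j$.

Algorithm 2 builds matrices $U_j\in\mathbb R^{d^j\times r_j}$, where $r_j:=\min\{k,d^j\}$, by the rule
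$$U_0:=1,\qquad U_j:=(U_{j-1}\otimes I_d)R_j.$$
Each $R_j\in\mathbb R^{dr_{j-1}\times r_j}$ has orthonormal columns, so each $U_j$ does too. Only the cores $C_j(y):=(I_{r_{j-1}}\otimes y^\top)R_j$ are stored. By induction,
$$(y_1\otimes\dots\otimes y_j)^\top U_j=C_1(y_1)\cdots C_j(y_j).\tag{4}$$
In particular, each column $U_{j-1}e_p\otimes e_a$ of $U_{j-1}\otimes I_d$ is a unit-norm TT of rank at most $k$, with last core $y\mapsto y_ae_p$.

**Algorithm 2** Nested subspaces

**Require:** Labeled Gaussian examples; $d,k,s,\xi,\delta$.
**Ensure:** Cores $C_1,\dots,C_s$ of $U_s$.

1. **for** $j=1,\dots,s$ **do** steps 2 and 3.
2. Let $A_1,\dots,A_{dr_{j-1}}$ be the columns of $U_{j-1}\otimes I_d$. Apply $\mathrm{MoM}(V_{2j},\xi,\delta/(3s))$ to the tests $\psi_{A_p\otimes A_{p'}}$. Symmetrize the matrix of estimates to obtain $\widehat B_j$.
3. Let $R_j$ consist of orthonormal eigenvectors for the $r_j$ largest eigenvalues of $\widehat B_j$, and store $C_j$.

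To extract directions, use the alphabet $\Omega:=\{1,\dots,d\}^2\times\{\pm1\}$. For $\omega=(a,b,\sigma)$, define
$$f_\omega:=\frac{e_a+\sigma e_b}{2\sqrt d},\qquad D_\omega:=\frac{d\sigma}2\,(e_ae_b^\top+e_be_a^\top).$$
Summing first over $\sigma$ shows that, for every $v\in\mathbb R^d$,
$$\sum_\omega f_\omega f_\omega^\top=I_d,\qquad \sum_\omega(f_\omega^\top v)^2D_\omega=vv^\top.\tag{5}$$
The first identity gives $\sum_\omega C_j(f_\omega)^\top C_j(f_\omega)=R_j^\top R_j=I$. Thus the probabilities in step 2 below sum to one, however accurate the estimates were.

**Algorithm 3** One candidate direction

**Require:** Cores $C_1,\dots,C_s$ from Algorithm 2.
**Ensure:** A unit vector $u\in\mathbb R^d$.

1. Set $\Pi\leftarrow I_{r_s}$.
2. **for** $j=s,\dots,1$: choose $\omega_j=\omega$ with probability $\|C_j(f_\omega)\Pi\|^2/\|\Pi\|^2$, and set $\Pi\leftarrow C_j(f_{\omega_j})\Pi$.
3. **return** a unit eigenvector for the largest eigenvalue of $\bar D:=\frac1s\sum_jD_{\omega_j}$.

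## 4 WHY ONE LIST SUFFICES

Assume $W>0$ in this section, and call an index $i$ *heavy* if $w_i\ge\eta W/k$. The first lemma places each heavy tensor power near the learned space. The second recovers any direction with that property.

**Lemma 4.1** (Additive projection loss)**.** *With probability at least $1-\delta/3$, Algorithm 2 achieves $\|(I-U_sU_s^\top)v_i^{\otimes s}\|\le1/4$ for every heavy $i$.*

*Proof.* Define
$$L_j:=\sum_iw_i\big\|(I-U_jU_j^\top)v_i^{\otimes j}\big\|^2=W-\sum_iw_i\big\|U_j^\top v_i^{\otimes j}\big\|^2,$$
so that $L_0=0$. At stage $j$, put $y_i:=(U_{j-1}^\top v_i^{\otimes(j-1)})\otimes v_i$ and $B:=\sum_iw_iy_iy_i^\top$. Then $B$ has rank at most $r_j$, and
$$\operatorname{tr}B=W-L_{j-1},\qquad \operatorname{tr}(R_j^\top BR_j)=W-L_j.$$
The entries of $B$ are $\langle A_p\otimes A_{p'},M_{2j}\rangle$. By Lemma 2.2, all are estimated within $\xi W$, except with probability $\delta/(3s)$. In that case $\|\widehat B_j-B\|_{\mathrm{op}}\le\Delta:=dk\xi W$.

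Let $R$ have $r_j$ orthonormal columns whose span contains the range of $B$. Leading eigenvectors maximize the compressed trace, so
$$\operatorname{tr}(R_j^\top BR_j)\ge\operatorname{tr}(R_j^\top\widehat B_jR_j)-k\Delta\ge\operatorname{tr}(R^\top\widehat B_jR)-k\Delta\ge\operatorname{tr}B-2k\Delta.$$
Hence $L_j\le L_{j-1}+2k\Delta$. If all stages succeed, then $L_s\le2sk\Delta=\eta W/(16k)$. Every summand of $L_s$ is nonnegative, so each heavy index has squared residual at most $1/16$. □

**Lemma 4.2** (Directions from frequencies)**.** *Fix the cores, and let $v$ be a unit vector with $\|(I-U_sU_s^\top)v^{\otimes s}\|\le1/4$. With probability at least $1/(4k)$, the output of Algorithm 3 satisfies $\min\{\|u-v\|,\|u+v\|\}\le\eta$.*

*Proof.* For a string $\boldsymbol\omega\in\Omega^s$, write $f_{\boldsymbol\omega}:=f_{\omega_1}\otimes\dots\otimes f_{\omega_s}$. The sampling probabilities telescope, so by (4) the algorithm draws $\boldsymbol\omega$ with probability $\|U_s^\top f_{\boldsymbol\omega}\|^2/r_s$.

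Let $\mathcal G$ be the set of strings for which $\|\bar D-vv^\top\|\le\eta/2$, and consider the seminorm
$$\|A\|_{\mathcal G}:=\Big(\sum_{\boldsymbol\omega\in\mathcal G}\langle A,f_{\boldsymbol\omega}\rangle^2\Big)^{1/2}.$$
By (5), the same sum over all strings is $\|A\|^2$. Thus $\|A\|_{\mathcal G}\le\|A\|$.

The quantity $\|v^{\otimes s}\|_{\mathcal G}^2$ is the probability of $\mathcal G$ when the symbols are independent with law $(f_\omega^\top v)^2$. Under that law, each $D_{\omega_j}$ has mean $vv^\top$ by (5), and its norm is at most $d$. Hence $\mathbb E\|\bar D-vv^\top\|^2\le d^2/s\le\eta^2/10$, and Markov's inequality gives $\|v^{\otimes s}\|_{\mathcal G}^2\ge3/5>(3/4)^2$.

By Cauchy–Schwarz, $|\langle U_sU_s^\top v^{\otimes s},f_{\boldsymbol\omega}\rangle|\le\|U_s^\top f_{\boldsymbol\omega}\|$. The string drawn by the algorithm therefore satisfies
$$\Pr[\boldsymbol\omega\in\mathcal G]\ge\frac1k\big\|U_sU_s^\top v^{\otimes s}\big\|_{\mathcal G}^2\ge\frac1k\Big(\frac34-\frac14\Big)^2=\frac1{4k}.$$

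The output $u$ minimizes $\|\bar D-uu^\top\|$ among unit vectors. On $\mathcal G$, the triangle inequality gives $\|uu^\top-vv^\top\|\le\eta$, and so
$$\min_\pm\|u\pm v\|^2=2-2|u^\top v|\le2-2(u^\top v)^2=\|uu^\top-vv^\top\|^2\le\eta^2.\qquad\square$$

## 5 ACCURACY AND RESOURCE BOUNDS

It remains to fit the coefficients. Ridge regression tolerates repeated and spurious candidates, so the list needs no pruning.

**Proposition 5.1** (Fitting on a list)**.** *Suppose $W>0$ and every heavy $v_i$ is within $\eta$ of some $u_j$. With probability at least $1-\delta/3$, steps 3–5 of Algorithm 1 give $\|H-F\|_{L_2}^2\le11\eta^2W^2$.*

*Proof.* Write $H_\beta:=\sum_j\beta_j\phi_j$. Assign each heavy weight $w_i$ to one $u_j$ within $\eta$ of $v_i$, and let $\beta_j^*$ be the total assigned to $u_j$. Then $\|\beta^*\|\le W$. By (3) and the Lipschitz property of ReLU, replacing a heavy unit by its assigned $\phi_j$ costs at most $2\eta w_i$ in $L_2$. The remaining units have total weight at most $\eta W$. Thus $\|H_{\beta^*}-F\|_{L_2}\le3\eta W$.

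The Hermite recurrence gives $\mathbb E[G^2q(G)^2]\le4(T+1)\mathbb E[q(G)^2]$, and $\mathbb E[q(G)^2]\le1$. Using (1) and decomposing $X$ along $u_j$, we get
$$\mathbb E[F(X)^2\phi_j(X)^2]\le W^2\,\mathbb E\big[(d-1+G^2)q(G)^2\big]\le(d+4T+3)W^2.$$
Step 3 therefore achieves $\|\widehat b-b\|\le\eta^2W$ with probability at least $1-\delta/3$.

By (2) and the multinomial theorem, $\Gamma$ is the Gram matrix of the $\phi_j$. Hence
$$\Phi(\beta):=\|H_\beta-F\|_{L_2}^2+\eta^2\|\beta\|^2=\beta^\top(\Gamma+\eta^2I)\beta-2b^\top\beta+\|F\|_{L_2}^2.$$
Completing the square gives
$$\Phi(\widehat\beta)=\min_\beta\Phi(\beta)+(\widehat b-b)^\top(\Gamma+\eta^2I)^{-1}(\widehat b-b)\le\Phi(\beta^*)+\eta^2W^2\le11\eta^2W^2.\qquad\square$$

**Theorem 5.2** (Fully polynomial learning, formal version of Theorem 1.1)**.** *Fix integers $d,k\ge1$ and $0<\epsilon,\delta\le1/2$. Let $F(x)=\sum_{i=1}^kw_i\,\mathrm{ReLU}(v_i^\top x)$, where $w_i\ge0$ and the $v_i\in\mathbb R^d$ are arbitrary. From independent examples $(X,F(X))$ with $X\sim\mathcal N(0,I_d)$, Algorithm 1 computes a polynomial $H$ of degree $O(\epsilon^{-4/3})$ such that*
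$$\Pr\big[\|H-F\|_{L_2}\le\epsilon\|F\|_{L_2}\big]\ge1-\delta.$$
*At each degree, the Hermite coefficients of $H$ have an explicit TT with one core per input coordinate. In the real-arithmetic model, one universal polynomial in $d,k,1/\epsilon,\log(1/\delta)$ bounds the number of examples, the training time and memory, the auxiliary randomness, the output size, and the time and memory needed to evaluate $H$.*

*Proof.* If $W=0$, all labels vanish, so $\widehat b=0$ and $H=F=0$. Suppose $W>0$, and condition on cores satisfying Lemma 4.1. By Lemma 4.2, the list fails to come within $\eta$ of some heavy direction with probability at most $k(1-1/(4k))^N\le\delta/3$. Otherwise Proposition 5.1 applies. With total failure probability at most $\delta$, it combines with (1) to give
$$\|H-F\|_{L_2}^2\le11\eta^2W^2\le\frac{22\pi}{81}\,\epsilon^2\|F\|_{L_2}^2\le\epsilon^2\|F\|_{L_2}^2.$$

The degree bound is (3). For the TT representation, fix $m\le T$. Let $\Lambda$ be the matrix indexed by $0,\dots,m$ with ones just above the diagonal and zeros elsewhere, so that $e_0^\top\Lambda^te_m=\mathbf 1_{\{t=m\}}$. By (2), the coefficient of $h_\alpha$ in the degree-$m$ Hermite component of $H$ is
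$$c_m\sqrt{m!}\,\sum_{j=1}^{2N}\widehat\beta_j\;e_0^\top\prod_{a=1}^d\frac{(u_{j,a}\Lambda)^{\alpha_a}}{\sqrt{\alpha_a!}}\;e_m,\qquad\alpha\in\{0,\dots,m\}^d.$$
Taking block-diagonal cores over $j$ gives a TT of rank at most $2N(m+1)$.

For the resources, Algorithm 2 has $s$ stages. Each draws $O(ds^{9/2}\xi^{-2}\log(sdk/\delta))$ examples, evaluates at most $(dk)^2$ tests on each, and diagonalizes a matrix of size at most $dk$. By Lemma 2.2, a test costs $O(ds^3k^2)$ operations. Each of the $N$ runs of Algorithm 3 forms $O(sd^2)$ products of matrices of size at most $k$ and diagonalizes one $d\times d$ matrix. The fit draws $O((d+T)N\eta^{-4}\log(N/\delta))$ examples and solves one positive definite system of size $2N$. The Hermite recurrence evaluates $H$ exactly in $O(N(d+T))$ operations.

These bounds hold on every run. All are polynomial in $d,k,1/\epsilon,\log(1/\delta)$, and the operation count also bounds memory and randomness. □

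We have not optimized the exponents. The sample count above is $O(d^{18}k^6\epsilon^{-17}\log^2(dk/(\epsilon\delta)))$. Compared with Proposition 5.2 of Anonymous (2026), it has a larger exponent in $d$ and a smaller one in $1/\epsilon$.

## AI USE STATEMENT

An AI system developed the proof and wrote this paper. The argument has not been formally verified or tested numerically.

## REFERENCES

Anonymous. Fully polynomial learning of positive ReLU sums. Under review at ICLR 2027, 2026.

Ilias Diakonikolas and Daniel M. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. In *FOCS*, 2020. arXiv:2012.07774.

Ilias Diakonikolas and Daniel M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. In *FOCS*, 2025. arXiv:2411.15669.

Ilias Diakonikolas, Daniel M. Kane, Vasilis Kontonis, and Nikos Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. In *COLT*, 2020.

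Ilias Diakonikolas, Jelena Diakonikolas, Puqian Wang, and Nikos Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.

Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.

Andrew J. Ferris and Guifre Vidal. Perfect sampling with unitary tensor networks. *Physical Review B*, 85:165146, 2012. arXiv:1201.3974.

Mădălin Guţă, Jonas Kahn, Richard Kueng, and Joel A. Tropp. Fast state tomography with optimal error bounds. *Journal of Physics A*, 53:204001, 2020.

Kiyosi Itô. Multiple Wiener integral. *Journal of the Mathematical Society of Japan*, 3:157–169, 1951.

Franz J. Király and Harald Oberhauser. Kernels for sequentially ordered data. *Journal of Machine Learning Research*, 20(31):1–45, 2019.

Jerry Li and Allen Liu. Clustering mixtures with almost optimal separation in polynomial time. In *STOC*, 2022.

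Zhengyang Liu and Yonglei Yan. Learning ReLU networks with few negative output weights in polynomial time. arXiv:2612.46329, 2026.

Ivan V. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33(5):2295–2317, 2011.

Zhijie Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.
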